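# Termination of Variable Storage Conjugate Gradient Methods, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Nazareth and Nocedal that the variable storage conjugate gradient method minimizes a strictly convex quadratic of $n$ variables in at most $n$ steps. Line searches are exact, the initial metric is symmetric positive definite, and any well-defined updates from Broyden's class are allowed. In suitable coordinates each step just sets one coordinate to zero, so no result about conjugate gradients has to be assumed. We also give short proofs of their two termination theorems for Buckley's interleaved method.

## 1. Introduction

In 1978 Nazareth and Nocedal [1] (see also [2]) studied conjugate gradient (CG) methods whose metric is altered during the run by quasi-Newton (QN) updates. Their central result, Theorem 3.1 of [1], is that the variable storage method of Nazareth [3] terminates on a quadratic whichever member of Broyden's class is used. Theorems 3.3 and 3.4 of [1] are companion results for the interleaved method of Buckley [4], [5].

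The proof of Theorem 3.1 in [1] has two layers. The first, which is quoted, is the theory of Hestenes and Stiefel [6]: the orthogonality relations and finite termination of CG with a fixed metric. The second is an induction showing that the new method follows the old one. Later work on related methods by Nocedal [7], Forsgren and Odland [8], Ek and Forsgren [9], and Bourhis et al. [10] also proceeds by comparison with CG. The general criterion of Kolda, O'Leary and Nazareth [11] rests on the same orthogonality and conjugacy relations.

Here both layers are replaced by one explicit formula. After a linear change of variables, made before the iteration starts, the iterates are

$$(\xi_0,\xi_1,\xi_2,\dots),\qquad (0,\xi_1,\xi_2,\dots),\qquad (0,0,\xi_2,\dots),\qquad\dots$$

The only tools are a matrix square root and the Gram–Schmidt process. We prove all three termination theorems at full strength. The other results of [1], such as those on Beale's method and the three term recurrence, are not considered.

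Section 2 contains the definitions and the change of variables. Section 3.1 treats the variable storage method, and Section 3.2 the interleaved method.

## 2. Basics

Throughout, arithmetic is exact and

$$f(x)=\tfrac12(x-x^*)^TA(x-x^*),\qquad x\in\mathbb R^n .$$

Both $A$ and the initial metric $H$ are symmetric positive definite, and the starting point $x_0$ is arbitrary. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Square brackets denote the span of vectors. Coordinates are numbered from $0$, with unit vectors $e_0,\dots,e_{n-1}$, and we put $e_{-1}=0$.

### 2.1. Algorithms

Each method takes steps $s_k=\alpha_kd_k$ and stops when $g_k=0$. A line search is *exact* if $\alpha_k$ minimizes $f$ along $d_k$, in which case $s_k^Tg_{k+1}=0$.

The CG direction with metric $M$ is $d_0^{CG}(M)=-Mg_0$ and

$$d_k^{CG}(M)=-\Big(I-\frac{s_{k-1}y_{k-1}^T}{s_{k-1}^Ty_{k-1}}\Big)Mg_k,\qquad k\ge1. \tag{2.1}$$

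Broyden's class of updates of a symmetric matrix $M$ is

$$U(M,s,y)=M-\frac{Myy^TM}{y^TMy}+\frac{ss^T}{s^Ty}+\beta ww^T,\qquad w=\frac{My}{y^TMy}-\frac{s}{s^Ty}. \tag{2.2}$$

The real parameter $\beta$ may differ from one update to the next. As is necessary for the methods to make sense, we assume that each update called for has nonzero denominators. The updated matrices may be indefinite or singular.

### 2.2. Properties and Interpretations

**a) The updates.** Two properties can be read off from (2.2). First, for some symmetric $2\times2$ matrix $C$,

$$U(M,s,y)=M+\begin{pmatrix}s&My\end{pmatrix}C\begin{pmatrix}s^T\\ y^TM\end{pmatrix}. \tag{2.3}$$

Second, since $w^Ty=0$,

$$U(M,s,y)\,y=s. \tag{2.4}$$

**b) Change of variables.** Let $x=x^*+Z\tilde x$ with $Z$ nonsingular, and put $d=Z\tilde d$ and $M=Z\tilde MZ^T$. Then

$$s=Z\tilde s,\qquad \tilde g=Z^Tg,\qquad \tilde y=Z^Ty .$$

Thus $Mg$ and $My$ transform like $s$, while the scalars $s^Ty$, $y^TMy$ and $y^TMg$ are unchanged. Hence (2.1), (2.2) and the line searches are the same in the new variables. We may therefore choose coordinates freely, and we drop the tildes.

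The following choice combines two classical devices: the normalization $A=I$, used by Broyden [12], and the tridiagonalization of Lanczos [13].

**Lemma 2.1.** *Coordinates can be chosen so that $f(x)=\frac12x^Tx$, the matrix $H$ is tridiagonal, and $Hx_0\in[e_0]$.*

**Proof.** Taking $Z=A^{-1/2}$ gives $f(x)=\frac12x^Tx$. In these variables choose a unit vector $q_0$ with $Hx_0\in[q_0]$. For $j=0,\dots,n-2$, let $q_{j+1}$ be the normalized component of $Hq_j$ orthogonal to $q_0,\dots,q_j$. If that component is zero, take any unit vector orthogonal to them.

Then $Hq_j\in[q_0,\dots,q_{j+1}]$. So $q_i^THq_j=0$ for $i>j+1$, and by symmetry also for $j>i+1$. The orthogonal change of variables with columns $q_0,\dots,q_{n-1}$ preserves $f$ and gives the other two properties. ∎

In these coordinates $x^*=0$, $g_k=x_k$ and $y_k=s_k$.

## 3. Methods with Variable Metric

### 3.1. The Variable Storage Method, Nazareth [3]

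**Algorithm 3.1.** At $x_k$, perform an exact line search along $d_k=d_k^{CG}(M_k)$. Here $M_k$ is any matrix obtained from $H$ by a finite, possibly empty, sequence of updates (2.2) using pairs $(s_j,y_j)$ with $j\le k-2$.

In [1] the updates are made at a chosen set of iterations, and a matrix formed at $x_k$ from $(s_{k-1},y_{k-1})$ is not used before $x_{k+1}$. That method is therefore an instance of Algorithm 3.1. So are its variants that reset the metric to $H$ or to any earlier matrix.

**Theorem 3.1** ([1, Theorem 3.1]). *Algorithm 3.1 reaches $x^*$ in at most $n$ steps, and $d_k=d_k^{CG}(H)$ at every step.*

**Proof.** Use the coordinates of Lemma 2.1 and write $x_0=(\xi_0,\dots,\xi_{n-1})^T$. We show by induction that each step taken is $s_k=-\xi_ke_k\neq0$. Suppose this holds for the steps before step $k$, so that

$$x_k=(0,\dots,0,\xi_k,\dots,\xi_{n-1})^T, \tag{3.1}$$

and suppose $x_k\ne0$. Since $H$ is tridiagonal and $Hx_0\in[e_0]$, we have both

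$$Hx_k\in[e_{k-1},\dots,e_{n-1}]\qquad\text{and}\qquad Hx_k=Hx_0-\sum_{j<k}\xi_jHe_j\in[e_0,\dots,e_k].$$

Therefore

$$Hx_k=a\,e_{k-1}+b\,e_k,\qquad\text{where}\quad b\,\xi_k=x_k^THx_k>0. \tag{3.2}$$

For $j\le k-2$, the vector $s_j=y_j=-\xi_je_j$ is orthogonal to both $x_k$ and $Hx_k$. By (2.3), an update with this pair preserves the equation $Mx_k=Hx_k$. Hence $M_kx_k=Hx_k$, and $d_k=d_k^{CG}(H)$.

The projection in (2.1) deletes the $e_{k-1}$ term of (3.2), so $d_k=-b\,e_k$. (For $k=0$ there is no such term.) This is a descent direction because $b\,\xi_k>0$. Minimizing $\frac12x^Tx$ along it gives $s_k=-\xi_ke_k\ne0$, which completes the induction. By (3.1), the origin is reached in at most $n$ steps. ∎

The identity $M_kg_k=Hg_k$, and its derivation from the form of the update, are taken from [1]. What has been removed is the CG theory on which that argument depended. Indeed, the case $M_k=H$ above proves the termination of CG itself. The relations $g_i^Td_j=g_i^THg_j=0$ for $i>j$, which [1] quotes, can be read off from (3.1) and (3.2).

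The connection between CG and the Lanczos process is classical and is discussed in [1, Sections 2.1.2 and 4.1.2]. Tridiagonal matrices that release one coordinate per step are also familiar from complexity lower bounds [14, Section 2.1.2]. The saving here comes from making the Hessian the identity and the *metric* tridiagonal, so that the iterates can be written down in advance.

### 3.2. The Interleaved Method, Buckley [4]

**Algorithm 3.2.** The steps are grouped into cycles, each of finite length. A cycle consists of one QN step followed by any number of intermediate steps, and its last line search is exact. The first QN step uses $H_0=H$ and $d_0=-Hg_0$. For $k\ge1$:

(a) a QN step uses $H_k=U(H_{k-1},s_{k-1},y_{k-1})$ and $d_k=-H_kg_k$;

(b) an intermediate step uses $H_k=H_{k-1}$ and $d_k=-H_kg_k+\sigma_kd_{k-1}$.

The scalars $\sigma_k$ and the remaining step lengths are arbitrary. In [1] those step lengths must meet an accuracy condition, which we shall not need.

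**Theorem 3.2** ([1, Theorem 3.3]). *Algorithm 3.2 reaches $x^*$ in at most $n$ cycles, and hence takes at most $n$ QN steps.*

**Proof.** Take $f(x)=\frac12x^Tx$ and number the cycles from $0$. We claim that if cycle $i$ begins at the point $x$ with the matrix $M$, then

$$x\text{ and the columns of }M-I\text{ lie in a subspace }L\text{ of dimension }n-i. \tag{3.3}$$

A cycle begins only at a point $x\neq0$, so (3.3) gives $i\le n-1$, as required.

For $i=0$ take $L=\mathbb R^n$. Assume (3.3) for cycle $i$. Since $Mv=v+(M-I)v$, the matrix $M$ maps $L$ into itself. All points and directions of the cycle therefore lie in $L$, and so do its end point $x_+$ and its last step $s$.

If another cycle follows, then $s\ne0$ and the new matrix is $M_+=U(M,s,s)$. By (2.3), the columns of $M_+-I$ also lie in $L$. The exact search gives $s^Tx_+=0$, while (2.4) and symmetry give $s^T(M_+-I)=0$. Thus $L\cap s^\perp$ serves for cycle $i+1$. Its dimension is $n-i-1$ because $0\ne s\in L$. ∎

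An extra QN step after an inexact search does no harm, since the same $L$ still serves.

This dimension count is dual to the one in [1], which generalizes a result of Buckley and follows growing spaces of vectors satisfying $AH_kv=v$ together with orthogonality conditions. Passing to a shrinking space that contains both errors, $x-x^*$ and $M-A^{-1}$, removes the computations with the update formula. O'Leary [15] used shrinking subspaces to explain the termination of Broyden's nonsymmetric method.

Finally, consider the BFGS update. This is (2.2) with $\beta=y^TMy$, or equivalently

$$U(M,s,y)=\Big(I-\frac{sy^T}{s^Ty}\Big)M\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}. \tag{3.4}$$

With this update and CG intermediate steps, the bound of $n$ cycles improves to $n$ steps. The relation between BFGS and CG found by Nazareth [3] and Buckley [5] makes a further induction unnecessary.

**Theorem 3.3** ([1, Theorem 3.4]). *In Algorithm 3.2, let all updates be BFGS, let all line searches be exact, and let the intermediate directions be $d_k^{CG}(H_k)$. Then $x^*$ is reached in at most $n$ steps, and $d_k=d_k^{CG}(H)$ at every step.*

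**Proof.** Let $k\ge1$. At a QN step, $s_{k-1}^Tg_k=0$ and (3.4) give $d_k=-H_kg_k=d_k^{CG}(H_{k-1})$. At an intermediate step $H_k=H_{k-1}$, so again $d_k=d_k^{CG}(H_{k-1})$. The matrix $H_{k-1}$ is built only from pairs with $j\le k-2$. The method is therefore Algorithm 3.1 with $M_0=H$ and $M_k=H_{k-1}$, and Theorem 3.1 applies. ∎
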